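\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\Ent}{\mathsf{H}(A^*)}
\newcommand{\Mlo}{\underline{\mathfrak{M}}_H}
\newcommand{\Mhi}{\overline{\mathfrak{M}}_H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Remote Contextual Bandits Below the Entropy Threshold:\\ Three Orders of Excess Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
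\maketitle

\begin{abstract}
In the remote contextual bandit problem of Pase, G\"und\"uz and Zorzi, a decision-maker sees the contexts and rewards of $N$ agents, and has $R$ nats per agent per round to tell them what to do. If $R$ is below the entropy of the optimal arm, the regret is linear in the number of rounds $H$. This linear term would be paid even if the rewards were known, and we determine what learning adds to it. We take finite alphabets, a known context distribution, and unit-variance Gaussian rewards with mean matrix $\theta/\sqrt N$. Our lower bounds hold for every $N$, and our upper bounds hold in the limit $N\to\infty$. Around every $\theta$, and at every positive rate below the threshold, the local minimax excess regret, divided by $\sqrt N$, has exactly one of three orders: $\log H$, $H^{1/3}$ or $H^{1/2}$. A linear-algebraic test on the rate-distortion solution tells which, and in the first case we find the exact constant. The order $H^{1/3}$ appears at rates where an arm is on the verge of being used by the best rate-limited policy. Almost every instance with $M$ distinct optimal arms has at least $M-2$ such rates.
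\end{abstract}

\section{Introduction}
\label{sec:intro}

A learning system that acts through a narrow communication link loses reward for two reasons. It cannot describe the actions it would like to take, and it does not yet know which actions are worth describing. The first loss is the subject of rate-distortion theory, and the second is the subject of bandit theory. They interact, because an action that is left out of the codebook produces no data.

The remote contextual multi-armed bandit (R-CMAB) problem of Pase, G\"und\"uz and Zorzi~\cite{pase} is a basic model of this situation. A decision-maker observes the contexts of $N$ agents, and sends one rate-limited message per round to a controller that selects their arms. The central finding of~\cite{pase} is a threshold: as $N\to\infty$, sub-linear regret is possible when the rate $R$ exceeds the entropy $\Ent$ of the optimal arm, and impossible when it is smaller. A finer analysis of insufficient rates is left there for later work.

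Our goal is to find how small the regret can be when $0<R<\Ent$. We consider unit-variance Gaussian rewards with means $\theta/\sqrt N$, which is the scale at which learning takes many rounds however large $N$ is. The system regret after $H$ rounds then has the form
\[
\sqrt N\,\big(H\Delta(\theta)+\ER\big),
\]
where $\Delta(\theta)$ is the loss of the best rate-$R$ policy, and $\ER\ge0$ is the \emph{excess regret}. We determine the order of the minimax excess regret over a small neighborhood of any given instance. The lower bounds hold for all $N$, and are matched when $N\to\infty$ before $H\to\infty$. There are exactly three cases (Theorem~\ref{thm:main}).

\begin{center}
\begin{tabular}{lll}
\hline
Instance & Best rate-limited policy & Excess regret\\
\hline
Regular & unique, and its set of arms is stable & $\kappa\log H$, with $\kappa$ explicit\\
Critical & unique, and an unused arm is on the verge of being used & $\Theta(H^{1/3})$\\
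Flat & not unique at arbitrarily close instances & $\Theta(H^{1/2})$\\
\hline
\end{tabular}
\end{center}

Without a rate limit, an instance is locally hard only if two arms are tied for the best reward in some context. The hard instances here are of a different kind. They exist even when all reward gaps are large, and the arm that causes the difficulty may be optimal in no context. Nor do they require special rewards: almost every instance with $M$ distinct optimal arms is critical at $M-2$ or more rates (Theorem~\ref{thm:generic}).

The exponent $1/3$ comes from the following balance. Giving weight $w$ to a borderline arm costs about $w^2$ per round, and collects information at speed $w$. If the arm is in fact better by $\delta$, it deserves a weight of order $\delta$, and neglecting it costs about $\delta^2$ per round. At that weight the improvement is detected only when $H\delta^3$ is of order one, and the total loss $H\delta^2$ is then of order $H^{1/3}$.

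\section{Related Work}
\label{sec:related}

The closest works are~\cite{pase} and its extension~\cite{pase2}, which proposes compressing the Thompson sampling policy under the two Kullback--Leibler (KL) divergences. They establish that the regret is linear below the threshold. Kobus and G\"und\"uz~\cite{kobus} reduce the communication in a related model in which the actors also see the state. To our knowledge, the classification given here, and the order $H^{1/3}$ in particular, have not appeared before.

Logarithmic regret is known for bandits whose objective is regularized by the KL divergence from a \emph{fixed} reference policy~\cite{zhao,ji}. Mutual information is a divergence from an \emph{optimized} reference, whose support depends on the unknown rewards, and this freedom produces our two polynomial cases. Bandits whose arm distribution must lie in a given set are studied in~\cite{hadiji}. For a convex loss of the final arm frequencies, Berthet and Perchet~\cite{berthet} obtain fast rates when the loss is strongly convex with an interior optimum, or when the optimum is a vertex with strict gaps. Our critical instances are boundary optima without a strict gap.

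Several of our tools are borrowed. The certificate in Lemma~\ref{lem:cert} is the classical optimality condition of rate-distortion theory~\cite{blahut,cover}, written in terms of posteriors as in the literature on rational inattention~\cite{caplin}. Agmon et al.~\cite{agmon} showed that the Blahut--Arimoto algorithm slows down where the optimal support changes; our $H^{1/3}$ bound is a statistical counterpart that applies to every algorithm. Its proof is modeled on the uninformative-price argument of Broder and Rusmevichientong~\cite{broder}, where information vanishes quadratically and the resulting exponent is $1/2$. That paper also derives a logarithmic regret lower bound from the van Trees inequality~\cite{gill}. Our exploration bonus is a variant of that of MOSS~\cite{moss}, and the scaling of the means is that of weak-signal asymptotics~\cite{kuang}.

\section{Problem Formulation}
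\label{sec:problem}

\subsection{The Remote CMAB Problem}

There is a set $\cS$ of $d$ contexts, with a known distribution $P$ of full support, and a set $\cA$ of $K$ arms. In each round $h=1,\dots,H$, the agents $n=1,\dots,N$ receive fresh independent contexts $s_h^n\sim P$. The decision-maker, who knows these contexts and the whole past, sends one of $B\le e^{NR}$ messages. The controller converts the message into arms $a_h^1,\dots,a_h^N$. The decision-maker then observes independent rewards
\begin{equation}
r_h^n\sim\cN\big(\mu(s_h^n,a_h^n),1\big),\qquad \mu=\theta/\sqrt N ,
\end{equation}
where $\theta\in\mathbb R^{\cS\times\cA}$ is unknown. For a given $N$, writing $\mu=\theta/\sqrt N$ is only a choice of units.

A \emph{scheme} specifies the encoders and decoders, and may be randomized. Our lower bounds allow the controller to know the whole past and all the randomness of the scheme. Our upper bounds use one fixed deterministic decoder, as permitted in~\cite{pase}. Logarithms are natural, $D(\cdot\|\cdot)$ is the KL divergence, $\|\cdot\|$ is the Euclidean norm, and the index $i$ stands for a pair $(s,a)$.

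\subsection{Excess Regret}

We identify a policy $\pi$ with the joint distribution $x(s,a)=P(s)\pi(a|s)$. Let $\cX$ be the set of policies, and let $I(x)$ be the mutual information of $(S,A)\sim x$. The set $\cX_R=\{x\in\cX:I(x)\le R\}$ is convex and compact. Define
\[
V(\theta)=\max_{x\in\cX_R}\ip{\theta}{x},\qquad
\ell_\theta(x)=V(\theta)-\ip{\theta}{x},\qquad
\Delta(\theta)=\max_{x\in\cX}\ip{\theta}{x}-V(\theta).
\]
The rate $R$ is \emph{binding} for $\theta$ if $R>0$ and $\Delta(\theta)>0$. When every context has a unique optimal arm, this means $0<R<\Ent$. By compactness $V$ is upper semicontinuous in $(\theta,R)$, so being binding is an open condition. The excess regret $\ER(\theta)$ of a scheme is defined by
\begin{equation}
\E_\theta\sum_{h=1}^H\sum_{n=1}^N\Big[\max_a\mu(s_h^n,a)-\mu(s_h^n,a_h^n)\Big]
=\sqrt N\,\big(H\Delta(\theta)+\ER(\theta)\big).
\end{equation}

Given an instance $\theta^0$, let $\Theta_\epsilon=\{\theta:\|\theta-\theta^0\|_\infty\le\epsilon\}$. We study the local minimax values
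\[
\Mlo(\epsilon)=\inf_{N\ge1}\ \inf_{\text{schemes}}\ \sup_{\theta\in\Theta_\epsilon}\ER(\theta),\qquad
\Mhi(\epsilon)=\limsup_{N\to\infty}\ \inf_{\text{schemes}}\ \sup_{\theta\in\Theta_\epsilon}\ER(\theta).
\]
Clearly $\Mlo\le\Mhi$. Constants may depend on $P,K,R,\theta^0$ and $\epsilon$, but never on $N$ or $H$. Each lower bound below is proved for a prior on $\Theta_\epsilon$, so it also applies to the Bayesian criterion of~\cite{pase} with that prior.

\section{Solution}
\label{sec:solution}

We begin by removing the coding from the problem, and by describing the best rate-limited policy. We then prove matching bounds for the three types of instances, and finally show that critical rates occur for almost all rewards with at least three optimal arms.

\subsection{The Single-Letter Game}

In round $h$ of the \emph{single-letter game}, a strategy chooses $x_h\in\cX_R$, loses $\ell_\theta(x_h)$, and observes independent variables $Y_{h,i}\sim\cN(x_{h,i}\theta_i,\,x_{h,i})$. Its regret is its expected total loss. To compare a scheme with this game, let $\cF_h$ be generated by the first $h$ rounds and by all the randomness of the scheme, and put
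\[
x_h(s,a)=\frac1N\sum_{n=1}^N\PP\big(s_h^n=s,\ a_h^n=a\mid\cF_{h-1}\big),\qquad \bar x=\frac1H\sum_{h=1}^Hx_h .
\]
As a function of the past, $x_h$ does not depend on $\theta$.

\begin{lemma}\label{lem:reduction}
Let $R>0$.
\begin{enumerate}
\item[(a)] For every $N$ and every scheme, $x_h\in\cX_R$, $\ER(\theta)=\sum_h\E_\theta\ell_\theta(x_h)=H\,\E_\theta\ell_\theta(\bar x)$, and
\begin{equation}\label{eq:kl}
D(\PP_\theta\|\PP_{\theta'})=\frac H2\sum_i\E_\theta[\bar x_i]\,(\theta_i-\theta_i')^2 .
\end{equation}
The Fisher information matrix of $\cF_h$ is diagonal, with entries $\sum_{k\le h}\E_\theta x_{k,i}$.
\item[(b)] For every $H$ and every strategy in the single-letter game, there are schemes whose excess regret converges to the regret of the strategy as $N\to\infty$, uniformly over bounded sets of $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given $\cF_{h-1}$, the contexts are independent and the vector of arms takes at most $B$ values. Under this conditional law,
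\[
NR\ge I\big((s_h^n)_n;(a_h^n)_n\big)\ge\sum_nI(s_h^n;a_h^n)\ge NI(x_h),
\]
where the last step uses the convexity of $I$ on $\cX$. The pair $i$ is sampled $N\E_\theta x_{h,i}$ times on average in round $h$, which gives the formula for $\ER$. Each such sample contributes $(\theta_i-\theta_i')^2/(2N)$ to the divergence, and $1/N$ to the $i$th diagonal entry of the Fisher information. The chain rules give the remaining claims.

(b) We use the standard covering lemma~\cite{cover,kramer}: if $I(x)<R'$ and $\eta>0$, there are codebooks in $\cA^N$ of size at most $e^{NR'}$ such that, with probability tending to one, the joint type of the contexts and some codeword is within $\eta$ of $x$. Policies with $I(x)<R$ are dense in $\cX_R$, by convexity. Take a finite $\eta$-net of such policies and the union of their codebooks, and let $\eta$ decrease slowly with $N$. We obtain one codebook of size at most $e^{NR}$, and numbers $\eta_N\to0$, such that for every $x\in\cX_R$ the closest available joint type $\hat x$ satisfies $\PP(\|\hat x-x\|>\eta_N)\le\eta_N$.

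When the strategy asks for $x$, the scheme sends this closest codeword. Let $\hat Y_i$ be the total reward of the pair $i$ divided by $\sqrt N$. Given $\hat x$, these variables are independent with laws $\cN(\hat x_i\theta_i,\hat x_i)$. The scheme passes $\hat Y_i$ to the strategy if $x_i\ge\sqrt{\eta_N}$, and a fresh $\cN(0,x_i)$ variable otherwise. In the first case $|\hat x_i/x_i-1|\le\sqrt{\eta_N}$, except with probability $\eta_N$. In the second case the mean is wrong by at most $|\theta_i|\eta_N^{1/4}$ standard deviations. Hence the law of the $H$ observation vectors converges in total variation to their law in the game, uniformly over bounded sets of $\theta$. As $\ell_\theta$ is affine, $\ER(\theta)=\sum_h\E_\theta\ell_\theta(\hat x_h)$, and the claim follows.
\end{proof}

\subsection{The Best Rate-Limited Policy}

For a positive probability vector $\gamma$ on $\cS$, let
\[
v(\gamma)=\big(\gamma,\ D(\gamma\|P)\big)\in\mathbb R^{d+1}.
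\]
If $q_a\ge0$, then $x(s,a)=q_a\gamma_a(s)$ is a policy with $I(x)=R$ exactly when
\begin{equation}\label{eq:balance}
\sum_aq_av(\gamma_a)=(P,R).
\end{equation}
In that case $q$ is the distribution of the arm, and $\gamma_a$ is the posterior of the context given the arm $a$. Since $R>0$, at least two arms with $q_a>0$ have different posteriors.

A \emph{certificate} for $\theta$ consists of $\beta>0$, $z\in\mathbb R^{\cS}$, positive probability vectors $\gamma_a$, and numbers $g_a,q_a\ge0$ with $g_aq_a=0$, such that \eqref{eq:balance} holds and
\begin{equation}\label{eq:gibbs}
\beta\,\theta(s,a)=\log\frac{\gamma_a(s)}{P(s)}+z(s)-g_a\qquad\text{for all } s,a.
\end{equation}
These conditions imply that $e^{z(s)}=\sum_aq_ae^{\beta\theta(s,a)}$.

\begin{lemma}\label{lem:cert}
Given a certificate, the policy $q_a\gamma_a(s)$ attains $V(\theta)$. Every $x\in\cX$, with arm distribution $w$ and posteriors $p_a$, satisfies
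\begin{equation}\label{eq:identity}
\beta\,\ell_\theta(x)=R-I(x)+\sum_aw_a\big[D(p_a\|\gamma_a)+g_a\big].
\end{equation}
If $R$ is binding, then a certificate exists, and $(\beta,z,\gamma,g)$ is unique and continuous in $(\theta,R)$. The weights $q$ are continuous at every point where they are unique.
\end{lemma}

\begin{proof}
Averaging \eqref{eq:gibbs} under $x$ gives
\[
\beta\ip{\theta}{x}=I(x)+\ip{P}{z}-\sum_aw_a\big[D(p_a\|\gamma_a)+g_a\big].
\]
On $\cX_R$ this is at most $R+\ip Pz$, with equality at the policy $q_a\gamma_a(s)$. This proves the first two claims.

Let $R$ be binding and let $x$ attain $V(\theta)$. By Slater's condition, $x$ maximizes $\ip{\theta}{\cdot}-\lambda I(\cdot)$ over $\cX$ for some $\lambda\ge0$ with $\lambda(R-I(x))=0$. Since $\Delta(\theta)>0$, we have $\lambda>0$, and we put $\beta=1/\lambda$. Recall that $I(x)=\min_qD(x\|P\times q)$. Thus $x$ and its arm distribution $q$ jointly maximize $\beta\ip\theta x-D(x\|P\times q)$. Maximizing over $x$ gives
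\[
x(s,a)=P(s)q_ae^{\beta\theta(s,a)-z(s)},\qquad z(s)=\log\sum_aq_ae^{\beta\theta(s,a)},
\]
with value $\ip Pz$. Optimality in $q$ then gives $c_a:=\sum_sP(s)e^{\beta\theta(s,a)-z(s)}\le1$, with equality if $q_a>0$. Setting $g_a=-\log c_a$ and defining $\gamma_a$ by \eqref{eq:gibbs} yields a certificate.

For uniqueness, fix one optimal policy. By \eqref{eq:identity}, every certificate has $\gamma_a=p_a$ and $g_a=0$ on the arms that this policy uses. Subtracting \eqref{eq:gibbs} for two such arms with different posteriors determines $\beta$. Then \eqref{eq:gibbs} determines $z$, and by normalization all the $g_a$ and $\gamma_a$.

For continuity, \eqref{eq:gibbs} gives $|\log(\gamma_a/P)|\le2\beta\|\theta\|_\infty$ when $q_a>0$. Together with \eqref{eq:identity} at an unconstrained maximizer of $\ip{\theta}{\cdot}$, this shows that
\begin{equation}\label{eq:beta}
\frac{R}{2\|\theta\|_\infty}\le\beta\le\frac{\log K}{\Delta(\theta)} .
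\end{equation}
So, along a sequence converging to $(\theta,R)$, the certificates stay in a compact set. Every limit point is a certificate for $(\theta,R)$, and uniqueness gives continuity.
\end{proof}

\begin{definition}
Let $R$ be binding for $\theta$, and let $\cT=\{a:g_a=0\}$ be the set of \emph{tight} arms. The instance is \emph{flat} if the vectors $v(\gamma_a)$, $a\in\cT$, are linearly dependent. Otherwise \eqref{eq:balance} determines $q$, and by \eqref{eq:identity} there is a unique optimal policy $x^*(\theta)$. The instance is then \emph{regular} if $q_a>0$ for all $a\in\cT$, and \emph{critical} if some tight arm has $q_a=0$.
\end{definition}

By Lemma~\ref{lem:cert}, a small change of $(\theta,R)$ cannot enlarge $\cT$. Hence being non-flat is an open condition. Being regular is also open, and $\cT$ is locally constant at a regular instance.

The next two lemmas explain why only three orders occur. Away from flat instances the loss grows at least quadratically. Near a flat instance, we will be able to produce an exact tie between two policies.

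\begin{lemma}\label{lem:growth}
If $\theta^0$ is regular or critical, there are $c,\epsilon>0$ such that
\[
\ell_\theta(x)\ge c\,\|x-x^*(\theta)\|^2\qquad\text{for all }\theta\in\Theta_\epsilon,\ x\in\cX_R .
\]
\end{lemma}

\begin{proof}
Let $\cT$ be the tight set of $\theta^0$, and use the certificate of $\theta$. By continuity, all constants below are uniform over a small box $\Theta_\epsilon$. Put $L=\beta\ell_\theta(x)$, which is bounded. Each term in \eqref{eq:identity} is nonnegative, so
\[
R-I(x)\le L,\qquad \sum_{a\notin\cT}w_a=O(L),\qquad \sum_aw_aD(p_a\|\gamma_a)\le L .
\]
By the inequalities of Pinsker and Jensen, $\sum_aw_a\|p_a-\gamma_a\|_1\le\sqrt{2L}$. Now replace $p_a$ by $\gamma_a$ in the two identities
\[
P=\sum_aw_ap_a,\qquad I(x)=\sum_aw_a\big[D(p_a\|\gamma_a)+\ip{p_a}{\log(\gamma_a/P)}\big].
\]
This gives $\sum_{a\in\cT}w_av(\gamma_a)=(P,R)+O(\sqrt L)$. The weights $q$ are supported on $\cT$ and solve the same system exactly, and the smallest singular value of this system is bounded below. Hence $\|w-q\|_1=O(\sqrt L)$, and
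$\|x-x^*(\theta)\|_1\le\|w-q\|_1+\sum_aw_a\|p_a-\gamma_a\|_1=O(\sqrt L)$.
\end{proof}

\begin{lemma}\label{lem:subm}
Let $F(q,\gamma)=\sum_{a=1}^mq_av(\gamma_a)$, for $q\in\mathbb R^m$ and positive probability vectors $\gamma_1,\dots,\gamma_m$. Consider a point at which two indices with $q_a\ne0$ have different $\gamma_a$, and hold the zero coordinates of $q$ fixed.
\begin{enumerate}
\item[(a)] The derivative of $F$ at this point is surjective.
\item[(b)] If $u\in\mathbb R^m$ satisfies $u_b\ne0=q_b$ for some $b$, then the derivative of $(q,u,\gamma)\mapsto\big(F(q,\gamma),F(u,\gamma)\big)$ is surjective.
\end{enumerate}
\end{lemma}

\begin{proof}
For $y\in\mathbb R^{d+1}$, let $\phi_y(\gamma)=\ip{y}{v(\gamma)}$ on the open simplex. Suppose that $\phi_y$ vanishes at two distinct points and is stationary at one of them. If $y_{d+1}\ne0$, then $\phi_y$ is strictly convex or strictly concave, which is impossible. So $\phi_y$ is affine with a stationary zero, and $y=0$.

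(a) Let $y$ be orthogonal to the image of the derivative. Varying $q_a$ and $\gamma_a$ shows that $\phi_y$ has a stationary zero at every $\gamma_a$ with $q_a\neq0$. Hence $y=0$.

(b) Let $(y,y')$ be orthogonal to the image. Varying $u$ shows that $\phi_{y'}$ vanishes at all the $\gamma_a$, which are not all equal. Varying $\gamma_b$ shows that $\phi_{y'}$ is stationary at $\gamma_b$. Hence $y'=0$, and then $y=0$ by (a).
\end{proof}

\subsection{Regret of Critical and Flat Instances}

We start with the converse.

\begin{lemma}\label{lem:critical}
If $\theta^0$ is critical, then $\Mlo(\epsilon)=\Omega(H^{1/3})$ for every $\epsilon>0$.
\end{lemma}

\begin{proof}
Let $b$ be a tight arm with $q_b=0$, and write $w(x)=\sum_sx(s,b)$. By Lemma~\ref{lem:growth}, there is $c_1>0$ with
\begin{equation}\label{eq:cost}
\ell_{\theta^0}(x)\ge c_1w(x)^2\qquad\text{on }\cX_R .
\end{equation}
We first show that this order is attained. Apply Lemma~\ref{lem:subm}(a) to the arms with $q_a>0$. It gives $F$ a smooth local right inverse, so for small $\eta>0$ there is $(q',\gamma')$ within $O(\eta)$ of $(q,\gamma)$ such that $F(q',\gamma')=(P,R)-\eta v(\gamma_b)$. The columns $q'_a\gamma'_a$ and $\eta\gamma_b$ form a policy $x_\eta$ with $I(x_\eta)=R$ and $w(x_\eta)=\eta$. By \eqref{eq:identity}, for some $C_1>0$,
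\[
\ell_{\theta^0}(x_\eta)=\beta^{-1}\sum_aq_a'D(\gamma_a'\|\gamma_a)\le C_1\eta^2 .
\]

Set $\delta=(8C_1/H)^{1/3}$ and $\eta=\delta/(2C_1)$, so that $H\delta^2\eta=4$. Let $\theta^1$ be obtained from $\theta^0$ by adding $\delta$ to the column $b$. For large $H$ it lies in $\Theta_\epsilon$, and the policy $x_\eta$ shows that $V(\theta^1)\ge V(\theta^0)+\delta\eta/2$. Therefore
\begin{equation}\label{eq:neglect}
\ell_{\theta^1}(x)\ge\delta\big(\eta/2-w(x)\big)\qquad\text{on }\cX_R .
\end{equation}

Take any $N$ and any scheme, and suppose that $\ER(\theta^0)\le c_1H(\eta/16)^2$. By \eqref{eq:cost} and Jensen's inequality, $\E_{\theta^0}w(\bar x)\le\eta/16$. Hence $\PP_{\theta^0}(w(\bar x)\le\eta/4)\ge3/4$. By \eqref{eq:kl},
\[
D(\PP_{\theta^0}\|\PP_{\theta^1})\le H\delta^2\eta/32=1/8,
\]
so Pinsker's inequality gives $\PP_{\theta^1}(w(\bar x)\le\eta/4)\ge1/2$. Then \eqref{eq:neglect} yields $\ER(\theta^1)\ge H\delta\eta/8$. Both $H\eta^2$ and $H\delta\eta$ are constant multiples of $H^{1/3}$, which concludes the proof.
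\end{proof}

\begin{lemma}\label{lem:flat}
If $\theta^0$ is flat, there are arbitrarily close instances with more than one optimal policy in $\cX_R$, and $\Mlo(\epsilon)=\Omega(H^{1/2})$ for every $\epsilon>0$.
\end{lemma}

\begin{proof}
Take a certificate, and a nonzero $u\in\mathbb R^{\cT}$ with $F(u,\gamma)=0$. If $u$ vanishes wherever $q$ does, then for small $t>0$ the weights $q\pm tu$ give two optimal policies for $\theta'=\theta^0$.

Otherwise Lemma~\ref{lem:subm}(b) applies to the tight arms. Replace the zero coordinates of $q$ on $\cT$ by a small positive number. By the implicit function theorem, we can adjust the other variables to obtain $(q',u',\gamma')$, as close to $(q,u,\gamma)$ as we wish, with
\[
q'>0\text{ on }\cT,\qquad u'\ne0,\qquad F(q',\gamma')=(P,R),\qquad F(u',\gamma')=0 .
\]
Define $\theta'$ by \eqref{eq:gibbs}, replacing $\gamma_a$ by $\gamma_a'$ on $\cT$ and keeping $\beta$, $z$ and $g$. Then $\theta'$ is close to $\theta^0$, and for small $t>0$ both $q'+tu'$ and $q'-tu'$ complete a certificate for $\theta'$.

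In either case, some $\theta'$ in the interior of $\Theta_\epsilon$ has two optimal policies $x^+\ne x^-$. Let $y=x^+-x^-$, $\delta=1/(2\sqrt H)$ and $\theta^\pm=\theta'\pm\delta y$. Evaluating $\theta^\pm$ at $x^\pm$ gives $V(\theta^+)+V(\theta^-)\ge2V(\theta')+\delta\|y\|^2$. Thus $\ell_{\theta^+}+\ell_{\theta^-}\ge\delta\|y\|^2$ on $\cX_R$. By \eqref{eq:kl}, $D(\PP_{\theta^+}\|\PP_{\theta^-})\le2H\delta^2=1/2$, so the two laws are within $1/2$ in total variation. Integrating against their minimum gives $\ER(\theta^+)+\ER(\theta^-)\ge H\delta\|y\|^2/2$.
\end{proof}

Both bounds are attained by an optimistic strategy.

\begin{lemma}\label{lem:index}
In the single-letter game, regret $O(H^{1/2})$ is achievable uniformly over any box $\Theta_\epsilon$. If $\theta^0$ is regular or critical and $\epsilon$ is small, regret $O(H^{1/3})$ is achievable uniformly over $\Theta_\epsilon$.
\end{lemma}

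\begin{proof}
Fix $m\ge1$. In the first round play $x_1(s,a)=P(s)/K$. For $h\ge2$ we then have $n_{h,i}:=\sum_{k<h}x_{k,i}\ge p_0:=\min_sP(s)/K$. In round $h$, play a maximizer over $\cX_R$ of $\ip{\tilde\theta_h}{\cdot}$, where
\[
\tilde\theta_{h,i}=\frac1{n_{h,i}}\sum_{k<h}Y_{k,i}+\frac{m^{1/4}}{n_{h,i}^{3/4}} .
\]

We may realize the observations as $\sum_{k<h}Y_{k,i}=n_{h,i}\theta_i+W_i(n_{h,i})$, with independent Brownian motions $W_i$. Let
\[
\Xi=1+\max_i\ \sup_{u>0}\frac{|W_i(mu)|}{\sqrt m\,\max\{u^{1/3},u\}} .
\]
By Brownian scaling, the law of $\Xi$ does not depend on $m$. It is finite by the law of the iterated logarithm, and hence has all moments by Fernique's theorem. Write $e_h=\tilde\theta_h-\theta$ and $u=n_{h,i}/m$, so that $\sqrt m\,e_{h,i}=W_i(mu)/(\sqrt m\,u)+u^{-3/4}$. Then
\begin{equation}\label{eq:error}
-\Xi^9\le\sqrt m\,e_{h,i}\le\Xi\max\{u^{-3/4},1\}.
\end{equation}
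Only the lower bound for $u<1$ needs an argument. There $\sqrt m\,e_{h,i}\ge u^{-3/4}-\Xi u^{-2/3}$, and the right side can be negative only if $u^{-1/12}<\Xi$, that is, if $u^{-2/3}<\Xi^8$.

Split $e_h=e_h'+e_h''$, where $e'_{h,i}=\max\{e_{h,i},0\}$ if $n_{h,i}\le m$, and $e'_{h,i}=0$ otherwise. By \eqref{eq:error}, $|e''_{h,i}|\le\Xi^9/\sqrt m$. Since $n_{h+1,i}\le(1+1/p_0)n_{h,i}$, comparison with an integral gives
\[
\sum_{h\ge2}\ip{e_h'}{x_h}\le C\,\Xi\,m^{1/4}\int_0^{m+1}n^{-3/4}\,\mathrm dn=O(\Xi\sqrt m).
\]
Let $x^*$ be optimal for $\theta$. The choice of $x_h$ and the inequality $e_h'\ge0$ imply
\begin{equation}\label{eq:step}
\ell_\theta(x_h)\le\ip{e_h}{x_h-x^*}\le\ip{e_h'}{x_h}+\|e_h''\|\,\|x_h-x^*\| .
\end{equation}
So the regret is $O(\sqrt m+H/\sqrt m)$, and $m=H$ proves the first claim. Under Lemma~\ref{lem:growth}, the last term of \eqref{eq:step} is at most $\ell_\theta(x_h)/2+\|e_h''\|^2/(2c)$. The regret is then $O(\sqrt m+H/m)$, and $m=H^{2/3}$ proves the second claim.
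\end{proof}

\subsection{Regret of Regular Instances}

Let $\theta^0$ be regular. Its optimal policy $x^0$ has support $\cI=\cS\times\cT$. With $(S,A)\sim x^0$, consider the subspace
\[
\cL=\big\{\xi\in L^2(x^0):\ \E[\xi\mid S]=0,\ \ \E[\xi\,\theta^0(S,A)]=0\big\},
\]
and let $\Pi$ be the orthogonal projection onto it. Define $G:\cL\to\cL$ by $G\xi=\Pi(\xi-\E[\xi\mid A])$. This is the self-adjoint operator with quadratic form $\E\operatorname{Var}(\xi\mid A)$.

The operator $G$ is positive definite. Indeed, if the form vanishes at $\xi\in\cL$, then $\xi=f(A)$ for some $f$. By \eqref{eq:gibbs}, the conditions defining $\cL$ say that $\sum_aq_af(a)v(\gamma_a)=0$, and so $\xi=0$. Since $\dim\cL\ge d(|\cT|-1)-1\ge1$, the constant
\begin{equation}\label{eq:kappa}
\kappa=\frac\beta2\,\tr G^{-1}
\end{equation}
is finite and positive.

\begin{lemma}\label{lem:hessian}
Near a regular $\theta^0$, the function $V$ is smooth, depends only on the coordinates in $\cI$, and has gradient $x^*(\theta)$. Its Hessian $Q$ at $\theta^0$ is positive semidefinite, and $\sum_{i\in\cI}Q_{ii}/x_i^0=2\kappa$.
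\end{lemma}

\begin{proof}
The function $V$ is the support function of $\cX_R$. It is therefore convex, with gradient $x^*(\theta)$ wherever the maximizer is unique. Near $\theta^0$, this maximizer is continuous and belongs to the set of policies with support $\cI$ and $I(x)=R$. That set is a smooth manifold, because a convex function is stationary only at its minima and $R>0$. By Lemma~\ref{lem:growth}, $x^0$ is a nondegenerate maximum of $\ip{\theta^0}{\cdot}$ on this manifold. The implicit function theorem shows that $x^*(\theta)$ is smooth, and by \eqref{eq:gibbs} so are $\beta$ and $z$.

Let dots denote derivatives at $\theta^0$ in a direction $\dot\theta\in\mathbb R^{\cI}$, and put $\xi=\dot x^*/x^0$. The context marginal is fixed, so $\E[\xi\mid S]=0$. The information is fixed, so $\E[\xi\log(\gamma_A(S)/P(S))]=0$. By \eqref{eq:gibbs}, these two facts give $\xi\in\cL$. The derivative of $\log\gamma_A(S)$ is $\xi-\E[\xi\mid A]$, so differentiating \eqref{eq:gibbs} on $\cI$ gives
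\[
\xi-\E[\xi\mid A]=\beta\dot\theta+\dot\beta\,\theta^0-\dot z(S).
\]
The projection $\Pi$ removes the last two terms, and hence $\xi=\beta G^{-1}\Pi\dot\theta$. The map $\dot\theta\mapsto\xi$ has matrix $(Q_{ij}/x_i^0)$, and taking its trace proves the claim.
\end{proof}

\begin{lemma}\label{lem:regular}
Let $\theta^0$ be regular and $\rho>0$. For all small enough $\epsilon$, and then all large enough $H$, we have $\Mlo(\epsilon)\ge(\kappa-\rho)\log H$, and regret $(\kappa+\rho)\log H$ is achievable over $\Theta_\epsilon$ in the single-letter game.
\end{lemma}

\begin{proof}
Fix a small $\eta>0$. Take $\epsilon$ so small that Lemmas~\ref{lem:growth} and~\ref{lem:hessian} hold on $\Theta_{2\epsilon}$, and that on this box $\nabla^2V$ is within $\eta^2$ of $Q$ in operator norm and $|x_i^*(\theta)/x_i^0-1|\le\eta$ for $i\in\cI$. Estimates and matrices below are indexed by $\cI$.

\emph{Converse.} Give the coordinates $\theta_i-\theta^0_i$, $i\in\cI$, independent priors with density $\epsilon^{-1}\cos^2(\pi t/(2\epsilon))$ on $[-\epsilon,\epsilon]$, whose Fisher information is $\pi^2/\epsilon^2$. Fix the other coordinates at $\theta^0$, and let $\E$ include the prior. Take any $N$ and any scheme. We may assume that $\E\,\ER(\theta)\le\kappa\log H$. Lemma~\ref{lem:growth} and the Cauchy--Schwarz inequality then give
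\begin{equation}\label{eq:fisher}
\sum_{k\le h}\E x_{k,i}\le h(1+\eta)x_i^0+\sqrt{h\kappa\log H/c}.
\end{equation}

Fix $h$ with $\log^2H\le h<H$. Add to $\cF_h$ an observation of $\theta$ in independent Gaussian noise of variance $1/(\eta h)$ per coordinate. Let $\bar\theta$ be the resulting posterior mean, and $\Sigma=\E(\theta-\bar\theta)(\theta-\bar\theta)^\top$. The extra observation ensures that $\tr\Sigma\le|\cI|/(\eta h)$. The van Trees inequality~\cite{gill} states that $\Sigma\succeq J^{-1}$, where $J$ is the Fisher information of the prior plus the average Fisher information of the data. By Lemma~\ref{lem:reduction}(a) and \eqref{eq:fisher}, $J$ is diagonal, with $J_{ii}\le h(x_i^0+3\eta)$ once $H$ is large.

The policy $x_{h+1}$ is $\cF_h$-measurable and lies in $\cX_R$, so $\E\ip{\theta}{x_{h+1}}=\E\ip{\bar\theta}{x_{h+1}}\le\E V(\bar\theta)$. Expand $V$ around $\bar\theta\in\Theta_\epsilon$. The linear term has mean zero, and we obtain
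\[
\E\ell_\theta(x_{h+1})\ge\E\big[V(\theta)-V(\bar\theta)\big]\ge\frac12\tr(Q\Sigma)-\frac{\eta^2}2\tr\Sigma
\ge\frac1{2h}\Big(\sum_{i\in\cI}\frac{Q_{ii}}{x_i^0+3\eta}-\eta|\cI|\Big).
\]
The sum of $1/h$ over our range is $(1-o(1))\log H$. For small $\eta$, Lemma~\ref{lem:hessian} gives the lower bound.

\emph{Achievability.} Start with $x^0$. After $h$ rounds, put $\hat\theta_i=h^{-1}\sum_{k\le h}Y_{k,i}/x_{k,i}$ for $i\in\cI$, and complete this vector with the coordinates of $\theta^0$. Play $x^*(\hat\theta)$ if $\hat\theta\in\Theta_{2\epsilon}$, and $x^0$ otherwise. Every policy played has $x_{k,i}\ge(1-\eta)x_i^0$ on $\cI$. So the error $\hat\theta-\theta$ on $\cI$ is an average of conditionally Gaussian martingale differences, with diagonal covariances whose entries are at most $1/((1-\eta)x_i^0)$. In particular $\PP_\theta(\hat\theta\notin\Theta_{2\epsilon})$ decays exponentially in $h$, uniformly over $\Theta_\epsilon$, and these rounds cost $O(1)$ in total. In the other rounds,
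\[
\ell_\theta(x^*(\hat\theta))=V(\theta)-V(\hat\theta)-\ip{\nabla V(\hat\theta)}{\theta-\hat\theta}
\le\tfrac12(\hat\theta-\theta)^\top(Q+\eta^2\mathrm{Id})(\hat\theta-\theta).
\]
The coordinates of the error are uncorrelated, so the right side has expectation at most $\frac1{2h}\sum_{i\in\cI}(Q_{ii}+\eta^2)/((1-\eta)x_i^0)$. Summing over $h$ concludes the proof.
\end{proof}

\subsection{Asymptotic Limit for the Excess Regret}

\begin{theorem}[Three Orders of Excess Regret]\label{thm:main}
In the model of Section~\ref{sec:problem}, let $R$ be binding for $\theta^0$.
\begin{enumerate}
\item If $\theta^0$ is regular, then for every $\rho>0$, all small enough $\epsilon>0$, and then all large enough $H$,
\[
(\kappa-\rho)\log H\le\Mlo(\epsilon)\le\Mhi(\epsilon)\le(\kappa+\rho)\log H .
\]
\item If $\theta^0$ is critical, then $\Mlo(\epsilon)$ and $\Mhi(\epsilon)$ are of order $H^{1/3}$ for all small enough $\epsilon>0$.
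\item If $\theta^0$ is flat, then $\Mlo(\epsilon)$ and $\Mhi(\epsilon)$ are of order $H^{1/2}$ for all $\epsilon>0$.
\end{enumerate}
Moreover, one family of schemes, depending only on $(P,K,R,N,H)$, attains the correct order in $H$ on a neighborhood of every such $\theta^0$, in the limit $N\to\infty$.
\end{theorem}

\begin{proof}
The three cases follow from Lemmas~\ref{lem:critical}--\ref{lem:index} and~\ref{lem:regular}, together with Lemma~\ref{lem:reduction}(b). By the latter, it suffices to prove the last claim in the single-letter game.

For a box $\Theta$, let $U_H(\Theta)$ be the minimax regret of the game over $\Theta$. Begin by playing $x(s,a)=P(s)/K$ repeatedly. After $h$ rounds, let $r_h=2\sqrt{\log H/(p_0h)}$, where $p_0=\min_sP(s)/K$. Round the empirical means to the nearest multiples of $r_h$, and let $\hat\Theta_h$ be the box of radius $2r_h$ around the result. At the first $h$ with $U_H(\hat\Theta_h)\le h$, switch to a strategy whose regret over $\hat\Theta_h$ is at most $h+1$. Only countably many boxes can occur, so these strategies can be fixed in advance.

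By the Gaussian tail bound, $\theta$ lies in all these boxes except with probability $2dK/H$. The exceptional event costs $O(1)$. Outside it, if $\theta\in\Theta_\epsilon$, then $\hat\Theta_h\subseteq\Theta_{2\epsilon}$ as soon as $4r_h\le\epsilon$. So the initial phase lasts at most
\[
h^*=\Big\lceil\max\big\{64\log H/(p_0\epsilon^2),\ U_H(\Theta_{2\epsilon})\big\}\Big\rceil
\]
rounds, and the total regret is $O(h^*)$. By Lemmas~\ref{lem:index} and~\ref{lem:regular}, this has the required order in all three cases.
\end{proof}

\subsection{Existence of Critical Rates}

We now fix the rewards and vary the rate. We call $R$ regular, critical or flat according to the type of $\theta$ at that rate.

\begin{theorem}[Critical Rates]\label{thm:generic}
Fix $P$ and $K$. For Lebesgue-almost every $\theta$, each context has a unique optimal arm, and the following holds, where $M$ is the number of distinct optimal arms. No rate in $(0,\Ent)$ is flat, all but countably many are regular, and at least $M-2$ are critical.
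\end{theorem}

\begin{proof}
We discard the null set of $\theta$ for which two entries of a row are equal, or two arms have the same average under $P$. We may assume $M\ge2$. We will use that the image of a smooth map from a manifold into a Euclidean space of higher dimension is a null set.

\emph{Flat rates.} At a flat rate, some $m\ge2$ tight arms satisfy $F(u,\gamma)=0$ with all $u_a\ne0$. Their posteriors are distinct, since otherwise two columns of $\theta$ would agree by \eqref{eq:gibbs}. By Lemma~\ref{lem:subm}(a), such pairs $(u,\gamma)$ form a manifold of dimension $md-(d+1)$. It is invariant under scaling of $u$, so imposing $\|u\|=1$ removes one more dimension. Adding the $d+1$ parameters $(\beta,z)$, we see that \eqref{eq:gibbs} expresses $md$ entries of $\theta$ as a smooth function on a manifold of dimension $md-1$. Hence almost no $\theta$ has a flat rate.

\emph{Tight arms of zero weight.} Consider $k\ge1$ arms of positive weight and $j$ further tight arms. Through \eqref{eq:gibbs}, their $d(k+j)$ entries of $\theta$ are a smooth function of a positive policy on the $k$ arms, of $j$ posteriors, and of $(\beta,z)$. The number of parameters is
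\begin{equation}\label{eq:count}
d(k-1)+j(d-1)+d+1=d(k+j)+1-j .
\end{equation}
So almost no $\theta$ has such a representation with $j\ge2$. For $j=1$, Sard's theorem shows that almost every $\theta$ has a discrete, and hence countable, set of representations. Each one determines the rate, so there are at most countably many critical rates.

\emph{Counting.} Fix $\theta$ outside these null sets, and let $k(R)$ be the number of arms used by the optimal policy at rate $R$. This number is locally constant at regular rates. Near a critical rate $R_c$, the arms used include those used at $R_c$, and are all tight at $R_c$. Since $j=1$, only the values $k(R_c)$ and $k(R_c)+1$ occur there. If there are finitely many critical rates, then $k$ is constant between them and changes by at most one across each. It remains to show that $k(R)\ge M$ near $\Ent$, and $k(R)\le2$ near $0$.

As $R\uparrow\Ent$, mixing the unconstrained optimal policy with a context-independent one shows that $\Delta(\theta)\to0$. The optimal rate-$R$ policy therefore converges to the unique unconstrained one, and eventually uses all of its $M$ arms.

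As $R\downarrow0$, every limit point of the optimal policy is context-independent, and is optimal among such policies. So $q$ converges to the point mass on the arm $a_0$ with the best average. Suppose that $a_0$ and two other arms $a_1,a_2$ are used along a sequence $R\downarrow0$. By \eqref{eq:beta}, we may assume that $\beta\to\beta_0<\infty$, and then $z\to\beta_0\theta(\cdot,a_0)$. All three arms satisfy
\[
\sum_sP(s)e^{\beta\theta(s,a)-z(s)}=1 .
\]
If $\beta_0=0$, subtracting the equations for $a_1$ and $a_0$, dividing by $\beta$ and passing to the limit shows that these arms have the same average, which we excluded. If $\beta_0>0$, the limit of \eqref{eq:gibbs} has $\gamma_{a_0}=P$. It is thus a representation as in \eqref{eq:count} with $k=1$ and $j=2$, which we also excluded.
\end{proof}

\section{Numerical Example}
\label{sec:example}

Take two equally likely contexts, three arms, and
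\[
\theta=\begin{pmatrix}3&0&2\\0&3&2\end{pmatrix}.
\]
Here $\Ent$ is one bit, all gaps are at least $1$, and the third arm is never optimal. Let $\varphi=(1+\sqrt5)/2$ and $p_c=1/(1+\varphi^3)$, and set $R_c=D\big((p_c,1-p_c)\|P\big)$, which is about $0.2965$ bits. At every rate $0<R<\log2$, the posteriors are $\gamma_1=(1-p,p)$, $\gamma_2=(p,1-p)$ and $\gamma_3=P$ for some $p\le p_c$. Equation \eqref{eq:gibbs} holds with
\[
e^{3\beta}=\frac{1-p}{p},\qquad e^{z(s)}=\frac{1+e^{3\beta}}2,\qquad g_1=g_2=0,\qquad e^{g_3}=\frac{1+e^{3\beta}}{2e^{2\beta}} .
\]
Since $y^3-2y^2+1=(y-1)(y^2-y-1)$, we have $g_3=0$ at $p=p_c$, and $g_3>0$ for $p<p_c$.

For $R>R_c$, the certificate has $q=(\frac12,\frac12,0)$ and $D(\gamma_1\|P)=R$. For $R\le R_c$, it has $p=p_c$ and $q=(\frac t2,\frac t2,1-t)$, where $t=R/R_c$. The three vectors $v(\gamma_a)$ are linearly independent. Hence $R_c$ is critical, and all other rates in $(0,\log2)$ are regular.

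To evaluate \eqref{eq:kappa}, split $\cL$ into its odd and even parts under the symmetry that swaps the two contexts and the first two arms. For $R<R_c$, the odd part has eigenvalues $1$ and $t(1-2p)^2$. The even part is spanned by the function with values $\frac2{t(1-p)}$, $\frac1{tp}$ and $\frac{-3}{1-t}$ on the pairs where $\theta$ equals $3$, $0$ and $2$. For $R>R_c$, the only eigenvalue is $(1-2p)^2$. This gives
\[
\kappa=
\begin{cases}
\dfrac{\log\varphi}2\left[2+\dfrac1{t(1-2p_c)^2}+\dfrac{9p_c(1-p_c)}{(1-t)(1-3p_c)^2}\right], & R<R_c,\\[3mm]
\dfrac{1}{6(1-2p)^2}\log\dfrac{1-p}{p}, & R>R_c .
\end{cases}
\]
The table lists the local minimax excess regret at several rates, with rounded constants. The constant $\kappa$ diverges as the third arm is phased out. The regret is polynomial at $R_c$, and is logarithmic again, with a small constant, just above it.

\begin{center}
\begin{tabular}{l|cccccc}
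\hline
$R$ (bits) & $0.10$ & $0.25$ & $0.29$ & $R_c$ & $0.30$ & $0.50$\\
Excess regret & $5.1\log H$ & $12.9\log H$ & $85\log H$ & $\Theta(H^{1/3})$ & $0.63\log H$ & $0.57\log H$\\
\hline
\end{tabular}
\end{center}

Flat instances do not need tied rewards either. With the same contexts, take four arms with $\gamma_a(1)\in\{0.1,0.3,0.7,0.9\}$, and let $\theta(s,a)=\log\gamma_a(s)$. For every $R$ between the two values of $D(\gamma_a\|P)$, there is a certificate with $\beta=1$, $g=0$ and symmetric weights. Four vectors in $\mathbb R^3$ are dependent, so the local minimax excess regret has order $H^{1/2}$ on this whole interval of rates.

\section{Conclusion}
\label{sec:conclusion}

We have determined the cost of learning in the Gaussian R-CMAB problem at all positive rates below the threshold of~\cite{pase}, for mean rewards $\theta/\sqrt N$ and in the limit of many agents. After the rate-distortion loss is subtracted, the normalized local minimax regret has order $\log H$, $H^{1/3}$ or $H^{1/2}$. The middle case occurs at some rate for almost every instance with three or more optimal arms. The lower bounds hold for any number of agents. For a fixed $N$, however, block coding can add a loss in every round, and we do not claim that they are then tight. The leading constant at critical rates remains open, as does the best logarithmic constant for a scheme that is not told a neighborhood of the instance.

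\end{document}
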